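# The price of non-anticipativity in robust lot-sizing with adjustable setups

Claude

*Autonomous unpublished manuscript*

**Abstract** In multi-stage robust lot-sizing with adjustable setups, both the production periods and the quantities react to past demands. Nace, Poss and Santos (2017) showed that the uncapacitated single-item problem becomes a linear program once non-anticipativity is relaxed. We determine what separates this perfect information bound from the true problem, in cost and in complexity. First, suppose that holding, backlogging and setup costs range over fixed positive intervals and that production costs are bounded. The worst-case ratio between the optimum and the bound over $n$ periods is then $(g_{\max}/g_{\min}+o(1))\ln n/\ln\ln n$, where $[g_{\min},g_{\max}]$ is the range of the setup costs. Second, when demands vary independently in intervals, we solve the true problem exactly in $O(n^3\log n)$ operations for arbitrary non-negative costs, whereas fixing the setups in advance makes it NP-complete. Third, for the continuous budgeted polytope and data encoded in binary, the true problem is PSPACE-hard, even with a budget of one and the same costs in all periods.

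**Keywords** multi-stage robust optimization · perfect information · lot-sizing problem · setup costs · complexity

## 1 Introduction

A lot-sizing model decides when to produce and how much, trading setup costs against the costs of stock and backlog. With known demands, the uncapacitated single-item problem is solved by the dynamic programs of Wagner and Whitin (1958) and Zangwill (1966). The robust model assumes only that the demands belong to a given set, and it minimizes the worst-case cost. The usual sets are products of intervals and the budgeted polytope of Bertsimas and Sim (2004). Much of the literature optimizes over plans or base-stock levels that are fixed at the outset (Bertsimas and Thiele, 2006; Bienstock and Özbay, 2008; Agra et al, 2016; Guillaume et al, 2020). We study the fully adjustable problem, in which every decision, including the setups, may depend on the past.

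Adjustable problems are usually approximated by decision rules (Ben-Tal et al, 2004). Affine rules are optimal for one-dimensional systems with interval disturbances, convex state costs and linear control costs (Bertsimas et al, 2010; see also Iancu et al, 2013). Setup costs destroy the convexity on which these results rest. The methods designed for binary adjustable variables (Bertsimas and Georghiou, 2015; Postek and den Hertog, 2016) do not yield exact polynomial algorithms. On the negative side, hardness is known for broad classes of two-stage and multi-stage robust problems (Goerigk et al, 2024; Grüne et al, 2026; Poss et al, 2026). To our knowledge, these results do not settle the single-item problem.

Lower bounds have been obtained from dual decision rules (Kuhn et al, 2011; Daryalal et al, 2023) and, in the work closest to ours, from perfect information. Nace et al (2017) let the planner know the scenario in advance. They proved that, with adjustable setups, the resulting bound is the value of a compact linear program for every uncertainty polytope. They gave no guarantee on its quality. They also left this variant out of their experiments, because primal and dual affine rules do not apply to it. This raises two questions: how far can the bound be from the optimum, and can the optimum itself be computed?

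We answer both questions.

- **Quality of the bound.** When the costs stay in fixed ranges, as specified in (3) below, the optimum is at most $(g_{\max}/g_{\min}+o(1))\ln n/\ln\ln n$ times the bound, for every uncertainty set. The factor is tight, leading constant included, for budgeted and for interval demands (Theorems 1 and 2).
- **Interval demands.** For arbitrary non-negative costs, an optimal policy with adjustable setups can be computed in $O(n^3\log n)$ operations, also in the presence of storage capacities (Theorem 3). If the setups are fixed in advance, the problem is NP-complete (Theorem 4). For comparison, single-item stochastic inventory control with independent discrete demands is #P-hard (Halman et al, 2009).
- **Budgeted demands.** With adjustable setups, the problem is PSPACE-hard for every fixed integer budget $\Gamma\ge1$. This holds with zero production costs, unit holding and backlogging costs, and a constant setup cost (Theorem 5).

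Both hardness proofs use numbers encoded in binary, so they do not exclude approximation schemes.

Section 2 defines the problems. Section 3 analyzes the perfect information bound, and Section 4 contains the algorithm and the hardness results. Section 5 concludes, and two technical proofs are given in the Appendix.

## 2 Problem description

### 2.1 Deterministic model

Each period $i\in H=\{1,\dots,n\}$ has a demand $d_i$, a setup cost $g_i$, and unit costs $c_i$, $h_i$ and $p_i$ for production, holding and backlogging. All these numbers are non-negative. A plan consists of setups $y_i\in\{0,1\}$ and quantities $x_i\ge0$, with $x_i=0$ whenever $y_i=0$. We write
$$X_i=\sum_{j\le i}x_j,\qquad D_i=\sum_{j\le i}d_j,\qquad z_i=X_i-D_i .$$
Thus $z_i$ is the net inventory at the end of period $i$, and $z_0=0$. The plan is feasible if $z_n\ge0$. Its cost is
$$\sum_{i\in H}\left(g_iy_i+c_ix_i+h_iz_i^++p_iz_i^-\right),\tag{1}$$
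where $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The part of (1) that does not come from setups is the *variable cost*. We denote by $\mathcal{LS}(d)$ the minimum cost of a feasible plan.

### 2.2 Robust model

We follow the model of Nace et al (2017). The scenario $\xi$ belongs to a non-empty bounded set $\Xi\subset\mathbb R^n$, and
$$d_i(\xi)=\bar d_i+\sum_{j\le i}\hat D_{ij}\xi_j\ge0\qquad\forall\xi\in\Xi .$$
A *policy* assigns a feasible plan to each scenario and is *non-anticipative*: $x_i$ and $y_i$ depend only on $\xi_1,\dots,\xi_i$. Problem $\mathcal P$ asks for a policy that minimizes the supremum of (1) over $\Xi$. Problem $\mathcal P_1$ requires in addition that $y$ not depend on $\xi$. Removing non-anticipativity from $\mathcal P$ gives the problem with perfect information $\mathcal{PI}$, and
$$opt(\mathcal{PI})=\sup_{\xi\in\Xi}\mathcal{LS}(d(\xi))\le opt(\mathcal P)\le opt(\mathcal P_1).\tag{2}$$

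We speak of *budgeted demands* when $d_i(\xi)=\bar d_i+\hat d_i\xi_i$ and, for some $\Gamma>0$,
$$\Xi=\Xi_\Gamma=\Big\{\xi\in[-1,1]^n:\ \sum_{i\in H}|\xi_i|\le\Gamma\Big\}.$$
The case $\Gamma=n$ gives *interval demands*, where each $d_i$ ranges over an interval $[\ell_i,u_i]$ independently of the others. In complexity statements, all data are rational numbers encoded in binary.

## 3 Bounds

Some assumption on the costs is needed to compare $\mathcal P$ with $\mathcal{PI}$. For instance, take $n=2$, $d_1=0$, $d_2\in[0,2]$ and $c_2=h_2=1$, and set the other costs to zero. Then $opt(\mathcal{PI})=0$ and $opt(\mathcal P)=1$.

Throughout this section, we fix constants $0<\alpha\le\beta$ and $0<g_{\min}\le g_{\max}$, and we assume that
$$c_i\le\beta,\qquad \alpha\le h_i,p_i\le\beta,\qquad g_{\min}\le g_i\le g_{\max}\qquad\forall i\in H.\tag{3}$$
We set $\lambda=\beta/\alpha$ and $\gamma=g_{\max}/g_{\min}$.

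### 3.1 A threshold rule

Fix $\theta\in(0,1]$. In period $i$, let $\tau<i$ be the latest production period, with $\tau=0$ if there is none. The *threshold rule* produces $D_i-D_\tau$ if
$$\sum_{t=\tau+1}^{i}p_t(D_t-D_\tau)>\theta g_{\min},\tag{4}$$
or if $i=n$ and $D_n>D_\tau$. Otherwise it makes no setup. The rule is feasible and non-anticipative.

This is the acknowledgment rule of Dooly et al (2001) with a lower threshold. For other online analyses of lot-sizing, see van den Heuvel and Wagelmans (2010) and Wagner (2011). The difficulty here is that the rule never holds stock, while a planner with perfect information does.

**Lemma 1** *Assume (3) and let $R>1$. Consider demands $d\ge0$ and a feasible plan with $N$ production periods and variable cost $U$. The cost of the threshold rule on $d$ is at most*
$$(\gamma+2\lambda\theta)\Big[(4+\log_Rn)\,g_{\min}N+\frac{\lambda R}{\theta}\,U\Big]+\lambda U .$$

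*Proof* We may assume that $d\neq0$, so $N\ge1$. The symbols $x$, $X$ and $z$ refer to the given plan. Let $\tau_1<\dots<\tau_q$ be the production periods of the rule, and let $\tau_0=0$. *Batch* $j$ consists of the periods $\tau_{j-1}+1,\dots,\tau_j$, and its size is $Q_j=D_{\tau_j}-D_{\tau_{j-1}}$.

In each batch, the rule pays at most $g_{\max}$ for the setup and at most $\theta g_{\min}$ for backlog. Hence at most $\theta g_{\min}/\alpha$ units are produced late, at a production cost of at most $\lambda\theta g_{\min}$. The units produced on time cost at most $\sum_ic_id_i$ in total. This sum is at most $\lambda U$, because $d_i\le x_i+z_{i-1}^++z_i^-$. Therefore the rule costs at most
$$(\gamma+2\lambda\theta)\,g_{\min}\,q+\lambda U.\tag{5}$$

It remains to bound $q$. Cut the horizon just before each production period of the plan. This gives $N$ *runs* that start with a production, and possibly an initial run without production. We set aside the last batch and the batches that are not contained in a run, at most $N+1$ in total.

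Every other batch $j$ ends because of (4). Let $\sigma$ be the first period of its run, and let $X$ be the cumulative production during that run. There are three cases.

1. $X\le D_{\tau_{j-1}}$. By (4), the plan pays more than $\theta g_{\min}$ for backlog during the batch. This is the only case that occurs in a run without production.

2. $D_{\tau_{j-1}}<X<D_{\tau_j}$. This happens at most once per run.

3. $X\ge D_{\tau_j}$. Let $t=\tau_{j-1}-\sigma+1\ge0$ and $t'=\tau_j-\sigma+1\in[1,n]$. At most $1+\log_Rn$ batches of a run satisfy $t'>Rt$. For each of the others, (4) gives
$$\theta g_{\min}<\beta Q_j(t'-t)\le\beta RQ_jt .$$
The plan holds the $Q_j$ units of the batch during the $t$ periods $\sigma,\dots,\tau_{j-1}$. For these units it pays at least $\alpha Q_jt>\theta g_{\min}/(\lambda R)$.

The backlog costs in case 1 concern disjoint periods, and the holding costs in case 3 concern disjoint units. Their sum is thus at most $U$, and
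$$q\le (N+1)+N+N(1+\log_Rn)+\frac{\lambda RU}{\theta g_{\min}} .$$
The result follows from (5) and $N\ge1$. □

**Theorem 1** *Assume (3). For every uncertainty set, the worst-case cost of the threshold rule with $\theta=1/\ln\ln n$, and hence $opt(\mathcal P)$, is at most*
$$(\gamma+o(1))\,\frac{\ln n}{\ln\ln n}\;opt(\mathcal{PI})$$
*as $n\to\infty$. The term $o(1)$ depends only on $n$, $\gamma$ and $\lambda$.*

*Proof* In each scenario, apply Lemma 1 to an optimal plan, with $R=\ln n/(\ln\ln n)^3$. That plan costs at least $g_{\min}N+U$. The coefficient of $g_{\min}N$ in the lemma is $(\gamma+o(1))\ln n/\ln\ln n$, and the coefficient of $U$ is $O(\ln n/(\ln\ln n)^2)$. We conclude with (2). □

### 3.2 Tight instances

The threshold rule ignores the uncertainty set. We now show that, to first order, no policy has a better guarantee, even if the demands are known up to a small percentage. The construction uses geometrically separated scales, as does the lower bound of the same order for online facility location (Fotakis, 2008).

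**Theorem 2** *Fix $\delta\in(0,1]$, and let $\Gamma$ be a fixed positive number or equal to $n$. Consider any costs that satisfy (3), with $g_1=g_{\min}$ and $g_i=g_{\max}$ for $i\ge2$. There are budgeted demands with $\hat d=\delta\bar d$ such that*
$$\frac{opt(\mathcal P)}{opt(\mathcal{PI})}\ge(\gamma-o(1))\,\frac{\ln n}{\ln\ln n}.$$

*Proof* Define
$$\mu=\delta\min(1,\Gamma),\qquad C=\frac{8g_{\max}}{\alpha\mu},\qquad R=\lceil\ln n\rceil,\qquad m=\lfloor\log_Rn\rfloor-2 .$$
Take $n$ large enough that $R\ge1+4/\mu$ and $1\le m\le R$. For $k=1,\dots,m$, period $R^k$ has nominal demand $\Delta_k=CR^{-k-1}$. All other demands are zero.

With perfect information, one can produce the exact total demand in period 1. A unit demanded in period $R^k$ then costs at most $\beta R^k$. Hence
$$opt(\mathcal{PI})\le g_{\min}+2\beta Cm/R=g_{\min}+o(1).$$
Since $m=(1-o(1))\ln n/\ln\ln n$, it suffices to show that every policy costs at least $mg_{\max}$ in some scenario.

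Let $Y_k$ be the cumulative production of the policy at the end of period $R^k-1$ in the scenario $\xi=0$. Let $S_k=\Delta_1+\dots+\Delta_k$.

Suppose first that $Y_k\ge S_k-\mu\Delta_k/2$ for some $k$. Consider the scenario whose only non-zero entry is $\xi_{R^k}=-\min(1,\Gamma)$. By non-anticipativity, the policy again produces $Y_k$ before period $R^k$. The total demand is at most
$$S_k-\mu\Delta_k+\frac{\Delta_k}{R-1}\le Y_k-\frac{\mu\Delta_k}{4}.$$
So at least $\mu\Delta_k/4$ units stay in stock during $n-R^k\ge R^{m+2}/2$ periods. This costs at least $\alpha\mu CR/8=Rg_{\max}\ge mg_{\max}$.

Suppose now that $Y_k<S_k-\mu\Delta_k/2$ for all $k$, and consider the scenario $\xi=0$. If the policy produces in one of the periods $R^k,\dots,R^{k+1}-1$, it pays $g_{\max}$ there. Otherwise it carries a backlog of at least $\mu\Delta_k/2$ during at least $R^{k+1}/2$ periods, which costs at least $\alpha\mu C/4\ge g_{\max}$. Summing over $k$ completes the proof. □

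With stationary costs and no setup costs, producing each demand in its own period is optimal in every scenario, so the bound is exact. Theorems 1 and 2 show that, when holding and backlogging costs are positive, any positive stationary setup cost raises the worst-case ratio to $(1+o(1))\ln n/\ln\ln n$.

## 4 Solving the problem without perfect information

We no longer assume (3).

### 4.1 Adjustable setup and interval demands

We allow general inventory costs. The term $h_iz_i^++p_iz_i^-$ is replaced by $\varphi_i(z_i)$, where $\varphi_i:\mathbb R\to[0,+\infty]$ is lower semicontinuous and piecewise linear, and need not be convex. Infinite values express the condition $z_n\ge0$, as well as storage capacities and limits on the backlog. Let $\nu$ be the total number of pieces of $\varphi_1,\dots,\varphi_n$, counting singletons and intervals where the value is $+\infty$. For problem $\mathcal P$ we have $\nu\le2n$.

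Past demands do not restrict future ones, so backward induction applies with the net inventory as the only state (see, e.g., Shapiro, 2011). Set $V_{n+1}=0$ and
$$G_i(z)=\varphi_i(z)+V_{i+1}(z),\tag{6}$$
$$W_i(z)=\min\Big\{G_i(z),\ g_i+\inf_{s\ge z}\big(c_i(s-z)+G_i(s)\big)\Big\},\tag{7}$$
$$V_i(z)=\sup_{\ell_i\le d\le u_i}W_i(z-d).\tag{8}$$
The optimal cost is $V_1(0)$.

These functions are not convex, and a naive count allows their number of pieces to be multiplied in every period. We show that this does not happen by counting the intervals on which they are *concave*.

Call $f:\mathbb R\to[0,+\infty]$ a *$(k,N)$-function* if it is lower semicontinuous and the following two conditions hold.

- The line is partitioned into at most $k$ intervals, the *blocks*. On each block, $f$ is either concave and continuous, or identically $+\infty$.
- The blocks are subdivided into at most $N$ intervals in total, the *pieces*. On each piece, $f$ is affine or identically $+\infty$.

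Intervals may be open, closed or half-open, and may be singletons. We store the function as the sorted list of its pieces.

**Lemma 2** *If $G_i$ is a $(k,N)$-function, then $W_i$ is a $(k,N+k)$-function. It can be computed in $O(N)$ operations, together with decisions that attain the minimum in (7).*

*Proof* Let $f(s)=c_is+G_i(s)$ and $M(z)=\inf_{s\ge z}f(s)$. On the last block, $f$ is either infinite, or concave and bounded below as $s\to\infty$. In both cases it is non-decreasing there. Thus the infimum can be restricted to a compact set, locally uniformly in $z$. Since $f$ is lower semicontinuous, the infimum is attained, and both $M$ and $W_i$ are lower semicontinuous. On the last block, $W_i=G_i$.

Consider another block $J$, with right endpoint $v$, and let $z\in J$. For $z\le s<v$, concavity and lower semicontinuity at $v$ give $f(s)\ge\min\{f(z),f(v)\}$. Hence $M(z)=\min\{f(z),M(v)\}$. Since $g_i\ge0$,
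$$W_i(z)=\min\{G_i(z),\ g_i+M(v)-c_iz\}\qquad\forall z\in J.\tag{9}$$

If one of the two terms is infinite on $J$, then $W_i$ equals the other. Otherwise $W_i$ is the minimum of a concave function and an affine function, so it is concave and continuous on $J$. The affine function is strictly smaller on an interval. This interval cannot split a piece of $G_i$ in two, because the difference of the two terms is affine on each piece. So each block gains at most one piece.

The numbers $M(v)$ and their minimizers are obtained in one sweep over the endpoints of the pieces, from right to left. Where the second term of (9) is smaller, it is optimal to produce up to a minimizer of $f$ on $[v,\infty)$. Elsewhere it is optimal not to produce. □

The next proof uses monotonicity of maximizers, a standard tool in dynamic programming (e.g., Aggarwal and Park, 1993).

**Lemma 3** *If $W_i$ is a $(k,N)$-function, then $V_i$ is a $(k,N+k)$-function. It can be computed in $O(N\log(k+1))$ operations.*

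*Proof* As a supremum of lower semicontinuous functions, $V_i$ is lower semicontinuous. Let $J_1,J_2,\dots$ be the blocks of $W_i$ from left to right. Write $I(z)=[z-u_i,z-\ell_i]$ and
$$F_j(z)=\sup\{W_i(s):s\in J_j\cap I(z)\},$$
so that $V_i=\max_jF_j$.

Outside the interval $J_j+[\ell_i,u_i]$ we have $F_j=-\infty$. On this interval, $F_j$ is either identically $+\infty$, or concave and continuous. In the latter case, it is obtained from the restriction of $W_i$ to $J_j$ by shifting the increasing pieces by $\ell_i$, shifting the decreasing pieces by $u_i$, and inserting a constant piece at the top. So it has at most one more piece than that restriction.

Let $j(z)$ be the largest index $j$ with $F_j(z)=V_i(z)$. We claim that $j(z)$ is non-decreasing. Suppose that $z<z'$ and $j'=j(z')<j=j(z)$. Then $I(z)$ meets $J_j$ and $I(z')$ meets $J_{j'}$. Since $J_{j'}$ lies to the left of $J_j$, it follows that
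$$J_{j'}\cap I(z')\subseteq I(z)\qquad\text{and}\qquad J_j\cap I(z)\subseteq I(z').$$
Therefore
$$F_j(z')\ge F_j(z)\ge F_{j'}(z)\ge F_{j'}(z'),$$
which contradicts the choice of $j'$.

Hence each set $\{z:j(z)=j\}$ is an interval, and $V_i=F_j$ on it. These intervals are the blocks of $V_i$, and they carry at most $N+k$ pieces.

The same argument applies to the maximum of the $F_j$ over any group of consecutive indices: each $F_j$ contributes on a single interval. The maximum of two piecewise linear functions is computed in linear time. Merging the $F_j$ along a balanced binary tree therefore takes $O(N)$ operations per level. □

**Theorem 3** *For interval demands and arbitrary non-negative costs, $opt(\mathcal P)$ and an optimal policy can be computed with $O(n^3\log n)$ arithmetic operations and comparisons, on numbers of polynomial length. For the general inventory costs $\varphi_i$ defined above, $O(n^2\nu\log(\nu+1))$ operations suffice.*

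*Proof* The function $V_{n+1}$ is a $(1,1)$-function. Step (6) increases the numbers of blocks and of pieces by at most the number of pieces of $\varphi_i$. By Lemmas 2 and 3, steps (7) and (8) do not increase the number of blocks. So every function has at most $\nu+1$ blocks, and consequently at most $(2n+1)(\nu+1)$ pieces. The number of operations follows, and Lemma 2 supplies the policy.

It remains to bound the lengths of the numbers. Every slope of $G_i$, $W_i$ or $V_i$ is the sum of $0$ or some $-c_j$, and of at most one slope of each inventory cost. All slopes thus have polynomial length.

Endpoints, intercepts and function values are obtained from the input and from one another by additions, subtractions, multiplications by a slope, and divisions by a non-zero difference of slopes. Each operation multiplies a common denominator of these numbers, and a bound on their absolute values, by an integer of polynomial length. There are polynomially many operations, so all lengths remain polynomial. □

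### 4.2 Non-adjustable setup

Nace et al (2017) solve the perfect information relaxation of $\mathcal P_1$ in polynomial time for budgeted demands. Problem $\mathcal P_1$ itself is hard, even in the setting of Theorem 3. Like their reduction for general polytopes, ours balances two scenarios.

**Theorem 4** *For interval demands, deciding whether $opt(\mathcal P_1)\le\kappa$ is NP-complete, even if only one demand is uncertain.*

*Proof* Given $y$, the optimal variable cost is found by the algorithm of Theorem 3. One uses a zero setup cost in (7) if $y_i=1$, and sets $W_i=G_i$ if $y_i=0$. So the problem is in NP.

We reduce from Subset Sum. Let $a_1,\dots,a_m$ be positive integers with sum $A$, let $b\le A$ be the target, and write $a(S)=\sum_{k\in S}a_k$. Set
$$M=2A,\qquad C=\sum_{k=1}^m(m-k)M,\qquad \eta=\frac{C+2A-2b}{m},\qquad \kappa=m^2M+C+2A-b,$$
and $\Lambda=\kappa+2mM+\eta+1$. The periods are $1,2,1',1'',\dots,m',m''$. All backlogging costs equal $\Lambda$, and the other data are as follows.

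| period | demand | $c$ | $g$ | $h$ |
|---|---|---|---|---|
| $1$ | $0$ | $mM$ | $0$ | $0$ |
| $2$ | $[0,m]$ | $0$ | $\Lambda$ | $\eta$ |
| $k'$ | $0$ | $(m-k)M$ | $a_k$ | $0$ |
| $k''$ | $1$ | $(m-k)M+2a_k$ | $0$ | $0$ |

Consider a policy of worst-case cost at most $\kappa$. It has no setup in period 2. Let $S=\{k:y_{k'}=1\}$, fix $\xi_1=0$, and let $s=(m-x_1)^+$.

If $d_2=m$, at least $s$ units of this demand are backlogged, and the others cost $mM$ each. The unit demanded in period $k''$ costs at least $(m-k)M$ if $k\in S$, and at least $(m-k)M+2a_k$ otherwise. The total cost is thus at least
$$\kappa+b-a(S)+(\Lambda-mM)s.$$
If $d_2=0$, the total cost is at least
$$(mM+\eta)x_1+a(S)\ge\kappa-b+a(S)-(mM+\eta)s .$$
Both bounds are at most $\kappa$. Adding them gives $s=0$, and then $a(S)=b$.

Conversely, suppose that $a(S)=b$. Open the free setups and the setups $k'$ with $k\in S$, and produce $m$ units in period 1. Once $d_2$ is known, complete the plan optimally. The resulting cost is the value of a linear program with $d_2$ in its right-hand side, so it is convex in $d_2$. It equals $\kappa$ for $d_2=0$ and for $d_2=m$. Hence it never exceeds $\kappa$. □

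### 4.3 Adjustable setup and budgeted demands

We reduce from the *subset-sum game*. Two players alternately choose one number from given pairs of non-negative integers, the universal player moving first. The existential player wins if the chosen numbers add up to a given target. Deciding whether the existential player has a winning strategy is PSPACE-complete (Fearnley and Jurdziński, 2015, building on Travers, 2006).

Fix an integer $\Gamma\ge1$. We use the following form of the game.

> An integer $T\ge1$ and non-empty sets $E_{k0},E_{k1}\subseteq\{0,\dots,T\}$ with at most two elements are given for $k=1,\dots,m$. In round $k$, the *planner* chooses $i\in\{0,1\}$, and then the *adversary* chooses $a_k\in E_{ki}$. The adversary wins if $\sum_ka_k=\Gamma T$.

To obtain this form, add each number of the universal player to the two numbers of the following existential move. Next append a round with a single forced number that exceeds all the others, and add this number to the target. Call the new target $T$. Finally, append $\Gamma-1$ rounds with the forced number $T$.

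We simulate the game with $c_i=0$, $h_i=p_i=1$ and $g_i=K$ in all periods. Consider a stretch of $L$ periods with known cumulative demands $\delta_1\le\dots\le\delta_L$, entered with net inventory $u$. Each production raises $u$ to a new level, and period $t$ pays the distance between $\delta_t$ and the current level. The stretch therefore costs at least
$$F(u)=\min\Big\{K|S|+\sum_{t=1}^L\operatorname{dist}(\delta_t,S\cup\{u\}):\ S\subset(u,\infty)\text{ finite}\Big\}.\tag{10}$$
The next lemma shows that, although the costs are stationary, $F$ can have any prescribed shape with integer slopes. It is proved in Appendix A.

**Lemma 4** *Let $0<T\le B$, and let $\psi$ be a continuous piecewise linear function on $[0,B]$ with integer slopes. Let $q$ be the absolute value of its first slope plus three times the sum of the absolute values of its slope changes. Let $N\ge4q+2$ be an integer, and let $K=2NB$. One can compute, in time polynomial in $N$ and the input length, numbers $0=\delta_1\le\dots\le\delta_L=4B$ with $L\le6N$ and a constant $C$ such that:*

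*(a) for $u\in[0,B]$, we have $F(u)=C+\psi(u)$, and $S=\{4B\}$ attains the minimum in (10);*

*(b) for $w\notin[0,B]$, we have $|w+T|+F(w)\ge\min_{w'\in\{0,B\}}\big(w'+T+F(w')\big)$.*

**Theorem 5** *Fix an integer $\Gamma\ge1$. For budgeted demands, it is PSPACE-hard to distinguish $opt(\mathcal P)\ge\kappa$ from $opt(\mathcal P)\le\kappa-1$, even if $c_i=0$, $h_i=p_i=1$ and $g_i=K$ for all $i\in H$, where $K$ and $\kappa$ are part of the input.*

*Proof* Each round is represented by a cost function with two valleys. The planner selects a valley through its inventory level, and the adversary selects a number through the budget that it spends.

*The cost function of a round.* Fix a round $k$. For $i\in\{0,1\}$ and $s\ge0$, let
$$\rho_i(s)=s-\operatorname{dist}(s,E_{ki}\cup\{2T\}).$$
This function has slopes 0 and 2, so it is non-decreasing. It satisfies $\rho_i(a)=a$ for $a\in E_{ki}$, and $\rho_i(s)=2T$ for $s\ge2T$.

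Set $w_0=3T$, $w_1=15T$ and $B=18T$. Define $f_k$ on $[0,B]$ by
$$f_k(u)=\begin{cases}2(u-w_i)^++\rho_i(|u-w_i|)&\text{if }|u-w_i|\le3T,\ i\in\{0,1\},\\[2pt] 14T-u&\text{if }6T\le u\le12T.\end{cases}$$
The function $f_k$ is continuous. Its slopes are integers, and both their absolute values and their number are bounded by an absolute constant.

We apply Lemma 4 to $\psi(u)=f_k(u)-u$, with the same constant $N$, and hence the same $K$, in all rounds. Let $F_k$ and $C_k$ be the resulting function and constant. Note that $C_k=F_k(0)-2T\ge K-2T>0$. Put
$$\kappa_k=K+T+C_k,\qquad \kappa=K+\sum_{k=1}^m\kappa_k+2\Gamma T .$$

*The instance.* Round $k$ occupies consecutive periods, numbered locally $0,1,\dots,L$.

- Period 0 has the certain demand $\kappa$.
- Period 1 has demand $T+e_k$, where $e_k$ is $T$ times the corresponding entry of $\xi$.
- Period $t\ge2$ has the certain demand $\delta_t-\delta_{t-1}$.

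A final period with certain demand $\kappa$ follows round $m$. The instance has $O(m)$ periods. The possible deviations are those with $|e_k|\le T$ and $\sum_k|e_k|\le\Gamma T$.

Call the final period and period 0 of each round the *large* periods. If nothing is produced in a large period $i$, then $|z_{i-1}|+|z_i|\ge\kappa$, and the plan costs at least $\kappa$.

Write the net inventory at the end of period 0 of round $k$ as $w+T$. The number $w$ is chosen before $e_k$ is known. If there is a setup in period 0, the round costs at least $K+|w+T|+F_k(w-e_k)$. When $w$ and $w-e_k$ belong to $[0,B]$, Lemma 4(a) shows that this quantity equals
$$\kappa_k+f_k(w-e_k)+e_k.\tag{11}$$
In that case the cost (11) can be achieved. It suffices to raise the level from $u=w-e_k$ to $4B$ in the first period $t$ with $\delta_t>(u+4B)/2$. The round then ends with zero inventory.

*If the adversary wins the game, then $opt(\mathcal P)\ge\kappa$.* Fix a policy. We build a scenario round by round, together with a play of the game in which the adversary follows a winning strategy. The entries of $\xi$ in periods with certain demand are zero.

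Let $w$ be the choice of the policy in round $k$. Suppose first that $|w-w_i|\le2T$ for some $i$. We record $i$ as the move of the planner, and we let $a_k\in E_{ki}$ be the winning reply. Set $e_k=-a_k$ if $w\ge w_i$, and $e_k=a_k$ otherwise. Then $|w-e_k-w_i|=|w-w_i|+a_k\le3T$, and in both cases
$$f_k(w-e_k)+e_k\ge a_k+\rho_i(|w-w_i|+a_k)\ge2a_k .$$

If there is no such $i$, we record the move $0$, let $a_k$ be the winning reply, and set $e_k=0$. If $w\in[0,B]$, then $f_k(w)\ge2T\ge2a_k$. If $w\notin[0,B]$, Lemma 4(b) reduces the estimate to the points $0$ and $B$, where $f_k\ge2T$ as well.

In all cases $|e_k|\le a_k$, and the round costs at least $\kappa_k+2a_k$ provided that there is a setup in its period 0. Since the strategy wins, $\sum_ka_k=\Gamma T$. So every partial scenario, completed with zeros, belongs to $\Xi_\Gamma$. If the policy produces in all large periods, its cost is at least $K+\sum_k(\kappa_k+2a_k)=\kappa$. Otherwise its cost is at least $\kappa$, as noted above.

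*If the planner wins the game, then $opt(\mathcal P)\le\kappa-1$.* In round $k$, the policy chooses $w=w_i$, where $i$ is the move prescribed by a winning strategy. After observing $e_k$, it completes the round at cost (11). As the move of the adversary, it records an element $a_k\in E_{ki}$ nearest to $|e_k|$. In the final period it produces $\kappa$. This policy is feasible and non-anticipative.

Let $\eta_k=\big||e_k|-a_k\big|$. Since $|e_k|\le T$, we have $\rho_i(|e_k|)=|e_k|-\eta_k$. Round $k$ thus costs
$$\kappa_k+|e_k|+\rho_i(|e_k|)=\kappa_k+2|e_k|-\eta_k .$$
Let $s=\sum_k|e_k|\le\Gamma T$. The integer $\sum_ka_k$ differs from $\Gamma T$, so
$$1\le\Big|\Gamma T-\sum_ka_k\Big|\le\Gamma T-s+\sum_k\eta_k .$$
Hence $2s-\sum_k\eta_k\le s+\Gamma T-1\le2\Gamma T-1$, and the total cost is at most $\kappa-1$. □

The next result, proved in Appendix B, shows that the gap problem of Theorem 5 is PSPACE-complete.

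**Proposition 1** *For budgeted demands and a rational $\varepsilon>0$ encoded in binary, $opt(\mathcal P)$ can be computed up to an additive error $\varepsilon$ in polynomial space.*

Since mixed-integer linear programming is in NP, Theorem 5 also has the following consequence.

**Corollary 1** *Unless NP = PSPACE, no polynomial-time algorithm transforms every instance of $\mathcal P$ with budgeted demands into a mixed-integer linear program with the same optimal value.*

## 5 Concluding remarks

For costs in fixed ranges, the perfect information bound with adjustable setups has a guarantee that holds for every uncertainty set. The guarantee deteriorates with the horizon at the exact rate $\ln n/\ln\ln n$. For interval demands, the bound can be replaced by the optimum itself.

For static combinatorial problems with uncertain costs, adding a budget to the intervals preserves tractability (Bertsimas and Sim, 2003). Here the same constraint turns a polynomial problem into a PSPACE-hard one, while its perfect information relaxation remains a linear program.

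We leave three questions open. Proposition 1 concerns additive approximation, and we have not shown that the exact decision problem belongs to PSPACE. Lemma 2 relies on unlimited production, so it does not cover a constant production capacity. Finally, under (3) and for general polytopes, it would be useful to know whether some other polynomial-time lower bound is within a constant factor of the optimum.

## A Proof of Lemma 4

Let $A=4B$, so that $NA=2K$. We view the numbers $\delta_t$ as a multiset of points in $[0,A]$. For every real $u$, define
$$\Phi(u)=K+\sum_t\min\{|u-\delta_t|,\ A-\delta_t\}.$$
For $u<A$, this is the value of the choice $S=\{A\}$ in (10).

*Choice of the points.* Let $u,v\in[0,B]$. A point at $v$ contributes $|u-v|$ to $\Phi(u)$. A point at $(A+v)/2$ contributes $(A-v)/2-(u-v)^+$. Taking $v=0$ gives the functions $u$ and $-u$, up to additive constants. Moreover,
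$$(u-v)^+=|u-v|+u-(u-v)^+-v,$$
so $(u-v)^+$ is obtained from three points.

The function $\psi$ is a constant plus an integer combination of $u$ and of the functions $(u-v)^+$, where $v$ ranges over its breakpoints. Hence there are at most $q$ *special* points whose contributions add up to $\psi$ plus a constant on $[0,B]$.

We add $N$ points at $0$, $N$ points at $B$ and $3N$ points at $A$. Together they contribute the constant $NB$ on $[0,B]$. Therefore $L\le6N$ and, for a suitable constant $C$,
$$\Phi(u)=C+\psi(u)\qquad\text{and}\qquad\Phi(u)\le K+NB+qA\le2K-2B\qquad\forall u\in[0,B].\tag{12}$$

*Other choices of $S$.* We claim that
$$F(u)\ge\min\{2K,\Phi(u)\}\qquad\forall u\in\mathbb R.\tag{13}$$
Consider a set $S$ in (10).

- If $|S|\ge2$, its value is at least $2K$.
- If $u$ is a nearest element of $S\cup\{u\}$ to $A$, then the points at $0$ and at $A$ cost at least $N(u^++|A-u|)\ge NA=2K$.
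- Otherwise $S=\{s\}$, with $s$ nearer to $A$ than $u$ is. Moving $s$ to $A$ saves $3N|s-A|$ on the points at $A$, and it costs at most $(2N+q)|s-A|$ on the other points. So the value of $S$ is at least $\Phi(u)$.

This proves (13). Together with (12), it gives (a).

*Levels outside $[0,B]$.* By (12) and $T\le B$, the right-hand side of (b) is at most $2K$. In view of (13), it thus suffices to prove (b) with $\Phi(w)$ in place of $F(w)$.

If $|w|\ge A$, the points at $0$ alone give $\Phi(w)\ge NA=2K$.

On $[-A,0]$, every term of $\Phi$ is non-increasing, and at least $N$ terms have slope $-1$. Hence $w+\Phi(w)\ge\Phi(0)$ there.

On $[B,A]$, the $N$ added points at $0$ have slope $1$, the added points at $B$ and at $A$ have non-negative slopes, and each special point has slope at least $-1$. Hence $w+\Phi(w)\ge B+\Phi(B)$ there.

Since $|w+T|\ge w+T$, property (b) follows. □

## B Proof of Proposition 1

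Let $\hat d_{\rm tot}=\sum_i|\hat d_i|$, $\bar X=\lceil\sum_i\bar d_i+\hat d_{\rm tot}\rceil$ and $\Lambda=\sum_i(2c_i+h_i+p_i)$. For fixed setups, the cost (1) is $\Lambda$-Lipschitz in each of the vectors $X$ and $D$, for the maximum norm.

Given a positive integer $Q$, restrict the entries of $\xi\in\Xi_\Gamma$ and of $X$ to multiples of $1/Q$, and require $X_n\le\bar X$. This defines a finite game with $2n$ moves. Depth-first search computes its value $v_Q$ in space polynomial in the input length and $\log Q$.

Take any policy for $\mathcal P$. Truncating its cumulative production at $\bar X$ preserves feasibility and does not increase the cost. Rounding it up to the grid then preserves feasibility and creates no new production period. Hence $v_Q\le opt(\mathcal P)+\Lambda/Q$.

Conversely, take an optimal policy for the finite game. Given $\xi\in\Xi_\Gamma$, round each entry toward zero to obtain a grid scenario $\xi'\in\Xi_\Gamma$. The cumulative demands change by at most $\eta=\hat d_{\rm tot}/Q$. Apply the policy to $\xi'$, and add $\eta$ to its first positive production. This defines a non-anticipative rule, whose plan is feasible whenever some production takes place.

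If no production takes place, then $d(\xi')=0$. The affine function $d_i$ is non-negative on the interval $|\xi_i|\le\min(1,\Gamma)$. If $\xi_i'\ne\xi_i$, it vanishes at the interior point $\xi'_i$, and so it vanishes identically. Thus $d(\xi)=0$, and the plan is again feasible.

It follows that $opt(\mathcal P)\le v_Q+2\Lambda\eta$. It suffices to take an integer $Q>\Lambda(1+2\hat d_{\rm tot})/\varepsilon$ of polynomial length. □
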